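# The Nonlinear Discrete Spectrum of a Sampled Noisy Pulse Suffices to Achieve the AWGN Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soliton-based transmission discards the continuous spectrum of the nonlinear Fourier transform (NFT). We show that for long pulses this need not cost any rate. The receiver takes $M$ samples with white Gaussian noise of fixed variance and computes their Ablowitz–Ladik NFT. For every input with samples of modulus at most $M$, the noisy samples have $M/2+O(\sqrt{M\log M})$ eigenvalues with high probability. The eigenvalues and spectral amplitudes, known to precision polynomial in $1/M$, then determine the samples approximately, up to $O(\sqrt M\log^{3/2}M)$ nats. The continuous spectrum, measured to polynomial precision, carries only $O(\sqrt M\log^{3/2}M)$ nats. We also show that every smooth pulse of long duration $T$ with bounded derivatives is within energy $T^{o(1)}$ of an exact multi-soliton. Consequently, multi-solitons detected from the discrete spectrum achieve the capacity of the band-limited additive white Gaussian noise (AWGN) channel at every signal-to-noise ratio. On a fiber link with amplifier noise at both ends, they achieve every rate that smooth codes achieve with exponentially small error probability.

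## I. Introduction

Eigenvalue communication [1], [2] sends multi-solitons through an optical fiber and detects them from their eigenvalues and spectral amplitudes. Neither end uses the continuous spectrum. A basic question is how much rate this gives up.

García-Gómez and Aref [3] derived the joint statistics of the eigenvalues and spectral amplitudes of a sampled pulse in Gaussian noise, to first order in the noise. Moments of the spectral coefficients were computed in [4]. A first-order expansion follows only the eigenvalues of the noiseless pulse. It does not cover the limit that determines capacity, in which the noise level is fixed and the duration grows.

Achievable rates of soliton systems have been obtained in perturbative models [5], [6], and the time–bandwidth product of multi-solitons has been optimized numerically [7]. Simulations show that continuous-spectrum systems deteriorate as bursts get longer [8]. The closest work is that of Kazakopoulos and Moustakas. They found that solitons dominate the spectrum of a long white Gaussian input [9], and they expressed the low-noise spectral efficiency through the full scattering data [10].

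This paper treats general inputs at any fixed noise level and makes three contributions.

First, a long pulse with bounded derivatives is close to a multi-soliton (Theorem 1). Approximations of this kind were proved for special families of single-lobe pulses in [11], [12].

Second, in the sampled model, noise leaves very little information in the continuous spectrum at finite precision (Theorem 2), and the discrete spectrum stably determines the rest (Theorem 3). Stability results for the inverse transform such as [13] assume that there are no eigenvalues. Here there are about $M/2$.

Third, we combine these facts into a coding theorem (Theorem 4). On the AWGN channel it gives every rate below $B\log(1+P/(N_0B))$.

Sec. II describes the model. Sec. III constructs the multi-soliton approximation, and Sec. IV derives the statistics of the noisy spectrum. Sec. V treats achievable rates, and Sec. VI concludes.

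*Notation:* $j=\sqrt{-1}$, and $e_1,e_2$ are the unit vectors of $\mathbb C^2$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the $L^2$ norm of a pulse. Logarithms are natural. Positive constants $c,C$ may change from line to line. They depend only on $\varepsilon$ in Sec. III and only on $\sigma$ in Sec. IV.

## II. System Model

### A. Nonlinear Spectrum and Multi-solitons

The NFT of a pulse $q(t)$ is defined by the Zakharov–Shabat system
$$
v'=\begin{pmatrix}-j\lambda&q\\-q^*&j\lambda\end{pmatrix}v. \tag{1}
$$
The solution that behaves as $e_1e^{-j\lambda t}$ at $-\infty$ behaves as $(a(\lambda)e^{-j\lambda t},b(\lambda)e^{j\lambda t})^{\mathrm T}$ at $+\infty$. On the real axis, $|a|^2+|b|^2=1$, and $Q=b/a$ is the continuous spectrum. The eigenvalues $\lambda_k$ are the zeros of $a$ with $\Im\lambda>0$. A *multi-soliton* has $Q=0$ and finitely many simple eigenvalues.

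We use the following standard facts [14, Ch. 1], [15]. They hold for multi-solitons and for smooth, compactly supported pulses with $a\ne0$ on $\mathbb R$. Counting eigenvalues with multiplicity,
$$
\|q\|^2=4\sum_k\Im\lambda_k-\frac1\pi\int\log|a(\xi)|^2\,d\xi . \tag{2}
$$
For compact support, the Marchenko kernel is
$$
F(u)=F_c(u)-j\sum_k\operatorname*{Res}_{\lambda=\lambda_k}Q(\lambda)e^{j\lambda u},\qquad F_c(u)=\frac1{2\pi}\int Q(\xi)e^{j\xi u}d\xi. \tag{3}
$$
Every finite sum $\sum_kc_ke^{j\lambda_ku}$, with $c_k\neq0$ and distinct $\lambda_k$ in the upper half-plane, is the kernel of a multi-soliton with eigenvalues $\lambda_k$.

For each $t$ there are bounded, continuous, integrable functions $A_1(t,\cdot),A_2(t,\cdot)$ on $[t,\infty)$ with the following properties. Let $\mu_1=A_1\,du$, and let $\mu_2$ be $A_2\,du$ plus a unit mass at $t$. For real $\xi$, the integrals $\int e^{j\xi u}d\mu_i(u)$, $i=1,2$, are the components of the right Jost solution of (1), which is a unit vector. Moreover, $q(t)=-2A_1(t,t)$, and for $u\ge t$,
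$$
A_1^*(t,u)=\int F(u+v)\,d\mu_2(v),\qquad A_2^*(t,u)=-\int F(u+v)\,d\mu_1(v). \tag{4}
$$

### B. The Sampled Receiver

As in [3], the receiver has $M$ noisy samples
$$
y[m]=x[m]+\sigma w[m],\qquad m=1,\dots,M. \tag{5}
$$
The $w[m]$ are independent standard complex Gaussians, independent of $x$, and $\sigma>0$ is fixed. The sampling interval $\tau$ is absorbed into the samples as a factor.

The receiver evaluates (1) by the Ablowitz–Ladik scheme [2, Part II]. With $z=e^{2j\lambda\tau}$ and $Z=\operatorname{diag}(1,z)$, put
$$
R(y)=\frac1{\sqrt{1+|y|^2}}\begin{pmatrix}1&y\\-y^*&1\end{pmatrix},\quad S_m=R(y[m])Z,\quad \begin{pmatrix}a(z)\\b(z)\end{pmatrix}=S_M\cdots S_1e_1 .
$$
Up to the choice of time origin, this is the exact NFT of an impulse train with weights $e^{j\arg y[m]}\arctan|y[m]|$.

In Secs. IV and V, $a$ and $b$ denote these polynomials, and $a[n],b[n]$, $0\le n<M$, denote their coefficients. The *continuous spectrum* is $(a,b)$ on $|z|=1$, where $|a|^2+|b|^2=1$. The *discrete spectrum* $\mathcal D(y)$ is the unordered list of pairs $(z_k,b_k)$, where $z_1,\dots,z_K$ are the zeros of $a$ in $|z|<1$ and $b_k=b(z_k)\ne0$.

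Two lists are *$\delta$-close* if their entries can be paired so that $|\tilde z_k-z_k|\le\delta$ and $|\log(\tilde b_k/b_k)|\le\delta$.

## III. Approximation of a Pulse by a Multi-soliton

We need a stability bound that does not depend on the number of eigenvalues. Define
$$
\|f\|_+=\inf\Big\{\int|\rho| \;:\; f(u)=\int\rho(\xi)e^{j\xi u}d\xi\ \text{ for all }u\ge0\Big\}.
$$
This norm is submultiplicative. The Poisson kernel shows that $\|e^{j\lambda u}\|_+\le1$ for $\Im\lambda>0$.

**Lemma 1.** *If two pulses as in Sec. II-A have kernels $F$ and $\tilde F$, then $|q(t)-\tilde q(t)|\le2\|F-\tilde F\|_+$ for all $t\ge0$.*

*Proof.* Let $I_i=\iint(F-\tilde F)(u+v)\,d\mu_i(u)\,d\tilde\mu_i(v)$. By (4),
$$
I_2=A_1^*(t,t)-\tilde A_1^*(t,t)+\int_t^\infty(A_1^*\tilde A_2-\tilde A_1^*A_2),\qquad I_1=\int_t^\infty(A_1\tilde A_2^*-\tilde A_1A_2^*).
$$
Hence $(q-\tilde q)^*(t)=-2(I_2-I_1^*)$. Since $u+v\ge0$, we may insert any representation $\rho$ of $F-\tilde F$. The Jost solutions are unit vectors, so Cauchy–Schwarz gives $|I_1|+|I_2|\le\int|\rho|$. ∎

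The identity in this proof is a form of the classical expansion in products of Jost solutions [16], [17].

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there are $\kappa$ and $T_0$ with the following property. Let $q$ be smooth and supported in $[0,T]$. Suppose $\sup|q^{(i)}|\le W^{i+1}$ for $0\le i\le\kappa$, and $WT\ge T_0$. Then some multi-soliton $s$ satisfies*
$$
\|s-q\|^2\le W\,(WT)^{\varepsilon}.
$$

For comparison, $\|q\|^2$ can be of order $W\cdot WT$. The idea is to sample the continuous spectrum just above the real axis and turn each sample into a weak soliton.

*Proof.* The scaling $q(t)\mapsto Wq(Wt)$ preserves multi-solitons, so assume $W=1$. Put $\Omega=T^{\varepsilon/2}$ and $\kappa=1+\lceil6/\varepsilon\rceil$, so that $\Omega^{\kappa-1}\ge T^3$.

*Step 1: decay of $b$.* We allow support in $[0,T+1]$. For $|\Im\lambda|\le2/T$, the propagators of (1) within this interval have norm at most $C$. By Cauchy's estimate, $a'$ and $b'$ are $O(T)$ for $|\Im\lambda|\le1/T$. We claim that in this strip
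$$
|b(\lambda)|\le CT|\lambda|^{-\kappa}\qquad\text{for }|\lambda|\ge C. \tag{6}
$$

The ratio $v_2/v_1$ obeys the Riccati equation $f'=2j\lambda f-q^*-qf^2$. Set
$$
f=\sum_{i=1}^\kappa\frac{f_i}{(2j\lambda)^i},\qquad f_1=q^*,\qquad f_{i+1}=f_i'+q\sum_{l=1}^{i-1}f_lf_{i-l}.
$$
Then $|f|\le1/2$, and $e=f'-2j\lambda f+q^*+qf^2$ is $O(|\lambda|^{-\kappa})$. Both vanish outside the support of $q$.

The real-linear equation $p^*+pf^2=-e$ has a solution with $|p|\le2|e|$. For the pulse $q+p$, the function $f$ solves the Riccati equation exactly, so that pulse has $b(\lambda)=0$. Duhamel's formula now gives $|b(\lambda)|\le C\int|p|$ for $q$, which is (6).

*Step 2: a lower bound on $a$.* Fix a smooth $g\ge0$ supported in $[0,1/4]$ with integral one. Append to $q$ the pulse $\zeta\Omega g(\Omega(t-T))$, where $|\zeta|\le\zeta_0=T^{-\kappa-2}$. The derivative bounds persist. For real $\xi$, the new coefficient is
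$$
a_\zeta=(1+O(\zeta_0^2))\,a+(\zeta\hat g+O(\zeta_0^3))\,b,\qquad \hat g(\xi)=\int\Omega g(\Omega(t-T))e^{2j\xi t}dt .
$$
Here $|\hat g|\ge1/2$ and $\hat g'=O(T)$ on $[-\Omega,\Omega]$.

Suppose $|a_\zeta(\xi)|\le\zeta_0^3$ at some $|\xi|\le\Omega$. Then $a=O(\zeta_0)$ there, so $|b|\ge1/2$ and $a+\zeta\hat gb=O(\zeta_0^3)$. The same holds at the nearest point of a grid of mesh $\zeta_0^3/T$. Thus $\zeta$ lies in one of $C\Omega T\zeta_0^{-3}$ fixed discs of radius $C\zeta_0^3$. Their total area is less than $\pi\zeta_0^2$, so we can choose $\zeta$ outside them.

This changes $q$ by at most $1$ in norm, and we rename the new pulse $q$. Together with (6), we now have $|a|\ge\zeta_0^3$ on $\mathbb R$.

Let $\eta=\zeta_0^3/T^2$. In the strip $0\le\Im\lambda\le2\eta$, we have $|a|\ge\zeta_0^3/2$, and $|Q|\le CT|\lambda|^{-\kappa}$ when $|\Re\lambda|\ge\Omega$. The integral of $|Q|$ along any horizontal line in this strip is therefore at most $1/\eta$.

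*Step 3: sampling.* Shifting the contour in (3) to $\Im\lambda=\theta$ gives
$$
\|F_c(\cdot+v)\|_+\le e^{-\theta v}/\eta\qquad(v\in\mathbb R,\ 0\le\theta\le2\eta). \tag{7}
$$
Let $\Lambda=\eta^{-1}\log(T^2/\eta)$ and $h=2\pi/\Lambda$. Poisson summation for $F_c(u)e^{\eta u}$ yields
$$
\frac h{2\pi}\sum_{n\in\mathbb Z}Q(nh+j\eta)\,e^{j(nh+j\eta)u}=\sum_{m\in\mathbb Z}e^{\eta m\Lambda}F_c(u+m\Lambda). \tag{8}
$$
Use (7) with $\theta=0$ for $m<0$ and $\theta=2\eta$ for $m>0$. The terms with $m\ne0$ have total norm at most $4/T^2$. On the left, the terms with $|nh|>2\Omega$ have total norm at most $CT\Omega^{1-\kappa}\le C/T^2$.

In (3), replace $F_c$ by the terms on the left of (8) with $|nh|\le2\Omega$.

If $\lambda_k$ has multiplicity $m>1$, its residue is $e^{j\lambda_ku}$ times a polynomial of degree less than $m$. Replace it by divided differences of $e^{j\lambda u}$ at $m$ nearby points with the same imaginary part. These converge in $H^1(0,\infty)$, and hence in $\|\cdot\|_+$.

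The result is the kernel $F_s$ of a multi-soliton $s$, with $\|F_s-F\|_+\le C/T^2$. By (2),
$$
\|s\|^2\le\|q\|^2+4\eta\,(4\Omega/h+1)\le\|q\|^2+C\Omega\log T .
$$
Lemma 1 gives $|s-q|\le C/T^2$ on the support of $q$. Therefore
$$
\|s-q\|^2=\|s\|^2-\|q\|^2-2\Re\!\int(s-q)q^*\le C\Omega\log T.
$$
For large $T$ this proves the theorem, including the change made in Step 2. ∎

## IV. Statistics of the Spectrum of the Noisy Samples

### A. The Continuous Spectrum

The coefficients $(a[n],b[n])$ are the amplitudes of a quantum walk with coins $R(y[m])$. Diffusion for identically distributed or Markovian coins was studied in [18], [19]. We need a bound that is uniform over all inputs $x$.

Let $\Sigma=(\Sigma_1,\Sigma_2,\Sigma_3)$ be the Pauli matrices. Define the rotation $O(y)$ of $\mathbb R^3$ by $R(y)(u\cdot\Sigma)R(y)^{\mathrm H}=(O(y)u)\cdot\Sigma$.

**Lemma 2.** *Let $y=x+\sigma w$ be one sample, $u\in\mathbb R^3$ and $\bar u=\mathbb E\,O(y)u$. Then, uniformly in $x\in\mathbb C$,*
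$$
(u_3+\bar u_3)^2\le C(|u|^2-|\bar u|^2).
$$

*Proof.* The vector $(1+|y|^2)(O(y)u-\bar u)$ is a quadratic polynomial in $\Re y,\Im y$. Its $L^2$ norm on $|y-x|\le1$ controls its value and gradient at $x$. On this disc, the density of $y$ is at least $c$, and $1+|y|^2$ is comparable to $1+|x|^2$. Hence
$$
|u|^2-|\bar u|^2=\mathbb E|O(y)u-\bar u|^2\ge c\big(|O(x)u-\bar u|^2+|\nabla O(x)u|^2\big).
$$
It remains to show that $|u_3+(O(x)u)_3|\le|\nabla O(x)u|$.

After a rotation about the third axis, $x=\tan\theta\ge0$. Put $f=(\cos\theta,0,-\sin\theta)$ and $g=(\sin\theta,0,\cos\theta)$. At $y=x$,
$$
R^{\mathrm H}\partial_{\Im y}R=j\cos\theta\;f\cdot\Sigma,\qquad \Sigma_3+R^{\mathrm H}\Sigma_3R=2\cos\theta\;g\cdot\Sigma .
$$
Since $f$ and $g$ are orthonormal,
$$
|u_3+(O(x)u)_3|=2\cos\theta\,|g\cdot u|\le2\cos\theta\,|f\times u|=|\partial_{\Im y}O(x)u|.\qquad∎
$$

**Theorem 2.** *For every $x\in\mathbb C^M$ and $d\ge0$,*
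$$
\mathbb E\sum_{|n-M/2|\ge d}\big(|a[n]|^2+|b[n]|^2\big)\le Ce^{-d^2/(CM)}. \tag{9}
$$
*Suppose $a$ and $b$ are observed at $M'\ge M$ equally spaced points of the unit circle, with independent circular Gaussian errors of variance $\Delta^2$. Let $\ell=\log(M'/\Delta^2)\ge1$. For any distribution of $x$, the mutual information between $x$ and this observation is at most $C\sqrt M\,\ell^{3/2}$.*

*Proof.* Let $|z|=e^{-t}$ with $|t|\le1$. Write $z^{-1/2}Z=DE^2$, where $D$ is diagonal and unitary and $E=\operatorname{diag}(e^{t/4},e^{-t/4})$. Up to bounded factors at its two ends, $z^{-M/2}S_M\cdots S_1$ is a product of the independent matrices $ER(y[m])DE$.

Describe a random vector $v$ by $\mathbb E\,vv^{\mathrm H}=\frac12(pI+u\cdot\Sigma)$. Then $p=\mathbb E|v|^2\ge|u|$. Multiplication by $E^{\pm1}$ changes $p^2+|u|^2$ by $\pm2tpu_3+O(t^2p^2)$. Multiplication by $D$ preserves $p$, $|u|$ and $u_3$.

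Let $(p,u)$ be the state just before $R(y[m])$ acts. The whole step changes $p^2+|u|^2$ by
$$
-(|u|^2-|\bar u|^2)+2tp\,(u_3+\bar u_3)+O(t^2p^2).
$$
By Lemma 2, this is at most $Ct^2p^2$. So each step multiplies $p^2+|u|^2$ by at most $1+Ct^2$. Averaging over $\arg z$, we obtain
$$
\sum_n\mathbb E\big(|a[n]|^2+|b[n]|^2\big)e^{-2t(n-M/2)}\le Ce^{Ct^2M}.
$$
We may assume $d\le M/2$. The choices $t=\pm d/(CM)$ give (9).

A discrete Fourier transform turns the observation into the coefficients plus independent noise of variance $e^{-\ell}$. The mutual information is at most $\sum_n\log(1+e^\ell\,\mathbb E|a[n]|^2)$ plus the same sum for $b$. Take $d=\sqrt{CM\ell}$. Each term with $|n-M/2|<d$ is at most $\ell+1$. By (9), the remaining terms add up to at most $C$. ∎

*Remark.* At polynomial precision, $\ell=O(\log M)$, so the information per sample tends to zero. Finite precision is essential here, because the exact polynomials determine $y$. The theorem concerns one transform of the whole burst, and does not apply to a receiver that cuts the burst into short blocks.

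### B. Local Behavior of $a$ in the Disc

From now on, $M$ is large in terms of $\sigma$, and
$$
H=M^{22},\qquad\rho=H^{-2},\qquad r=H^{-16},\qquad\delta=H^{-58}. \tag{10}
$$
We have not optimized these exponents. For $1\le n\le M$, put
$$
\varphi_n=S_n\cdots S_1e_1,\qquad U_n=S_M\cdots S_{n+1},\qquad\chi_n=e_1^{\mathrm T}U_n,
$$
so that $a=\chi_n\varphi_n$. With suprema over $|z-z_0|\le\rho$, define
$$
V(z_0)=\max_n\frac{\sup|\varphi_n|\,\sup|\chi_n|}{|a(z_0)|}.
$$
We bound $V$ by fractional moments, in the spirit of [20]. The use of noise and a grid to separate non-Hermitian eigenvalues also appears in [21].

**Lemma 3.** *Let $\max|x[m]|\le M$ and $M^{-5}\le|z_0|\le1$. Conditionally on $\max|y[m]|\le2M$, we have $\mathbb E\,V(z_0)^{3/2}\le H^3$.*

*Proof.* After conditioning, the samples are still independent, with densities at most $C$. Write $\langle\xi\rangle=(\mathbb E|\xi|^{3/2})^{2/3}$. Group the factors $S_m(z_0)$ into consecutive blocks of two, with one block of three if $M$ is odd. We first show that every block $X$ satisfies
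$$
\big\langle\,1/\|AXB\|\,\big\rangle\le H/(\|A\|\,\|B\|) \tag{11}
$$
for fixed nonzero matrices $A,B$.

By taking leading singular vectors, it suffices to treat a unit row vector $u^{\mathrm T}$ and a unit column vector $v$. Absorb the first factor $Z$ into $v$, and condition on and absorb the third step if there is one. Remove the normalizing factors of the two remaining matrices $R$. These operations cost a factor of at most $CM^{12}$. With $u,v$ again unit vectors, we are left with
$$
f=u_1h_1+u_2h_2+u_1h_2\,y_2-u_2h_1\,y_2^*,\qquad h=\big(v_1+y_1v_2,\ z_0(v_2-y_1^*v_1)\big),
$$
where $y_1,y_2$ are the two samples.

As a real-affine function of $y_2$, $f$ has Jacobian $J=|u_1h_2|^2-|u_2h_1|^2$. Hence $\Pr(|f|\le t\mid y_1)\le Ct^2/|J|$, and so $\mathbb E|f|^{-3/2}\le C\,\mathbb E|J|^{-3/4}$. Expanding gives $J=\alpha|y_1|^2-2\Re(\beta y_1)+\gamma$, with
$$
\sqrt{(\alpha-\gamma)^2+4|\beta|^2}=|z_0u_1|^2+|u_2|^2\ge M^{-10}.
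$$

If a polynomial of this form has $\max(|\alpha|,|\beta|,|\gamma|)=1$, then $\{|J|\le t\}$ meets the unit disc in area at most $Ct$. There are three cases:

- If $|\alpha|\ge0.01$, the set is an annulus or disc of area at most $2\pi t/|\alpha|$.
- If $|\alpha|<0.01$ and $|\beta|\ge0.1$, a fixed directional derivative is at least $0.18$ on the unit disc.
- Otherwise, $|J|\ge0.79$ on the unit disc.

Rescaling to $|y_1|\le2M$ gives $\Pr(|J|\le t)\le CM^{12}t$. Thus $\langle1/f\rangle\le CM^6$, and (11) follows from $CM^{18}\le H$.

Now fix $n$, and let $i_0$ be the block containing step $n$. In every other block, write $X(z)=X(z_0)+O(\rho)$ and expand the products. This gives
$$
\sup|\varphi_n|\,\sup|\chi_n|\le C\sum_{\mathcal I\ni i_0}(C\rho)^{|\mathcal I|-1}\,\Pi_{\mathcal I}.
$$
Here $\mathcal I$ runs over sets of blocks. Deleting the blocks in $\mathcal I$ from the product $a(z_0)=e_1^{\mathrm T}S_M\cdots S_1e_1$ leaves $|\mathcal I|+1$ pieces, and $\Pi_{\mathcal I}$ is the product of their norms. An empty piece is the identity.

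Condition on the blocks outside $\mathcal I$, and apply (11) successively to those in $\mathcal I$. We get $\langle\Pi_{\mathcal I}/a(z_0)\rangle\le H^{|\mathcal I|}$. Summing over $\mathcal I$ and $n$,
$$
\langle V(z_0)\rangle\le CMH(1+C\rho H)^M\le H^2.\qquad∎
$$

### C. Recovery from the Discrete Spectrum

**Theorem 3.** *Fix $\sigma>0$, and let $\delta$ be as in (10). For all large $M$ there is a set $\mathcal G\subset\mathbb C^M$, partitioned into $L$ classes with $\log L\le C\sqrt M\log^{3/2}M$, such that:*

*(a) For every $x$ with $\max|x[m]|\le M$, we have $\Pr(y\in\mathcal G)\ge1-1/M$.*

*(b) For $y\in\mathcal G$, all eigenvalues are simple and $|K-M/2|\le C\sqrt{M\log M}$.*

*(c) If $y,\tilde y$ lie in the same class and $\mathcal D(y),\mathcal D(\tilde y)$ are $4\delta$-close, then $\max_m|y[m]-\tilde y[m]|\le M^{-10}$.*

*Proof. Step 1: the set $\mathcal G$.* Fix an $r$-net of the annulus $M^{-5}\le|z|\le1$ with at most $Cr^{-2}$ points, and an $r$-net of the unit circle with at most $Cr^{-1}$ points. Let $d=C_1\sqrt{M\log M}$. Define $\mathcal G$ by three conditions:

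1. $\max|y[m]|\le2M$.
2. $V\le H^{24}$ on the first net, and $V\le H^{13}$ on the second.
3. $\sum_{|n-M/2|\ge d}(|a[n]|+|b[n]|)\le\delta$.

The first fails with probability at most $Me^{-M^2/\sigma^2}$. Given the first, Lemma 3 and Markov's inequality show that the second fails with probability at most $CH^{-1/2}$. By (9) and Cauchy–Schwarz, the third fails with probability at most $1/(2M)$ if $C_1$ is large. This proves (a).

Define the classes by rounding the coefficients with $|n-M/2|<d$ to a grid of mesh $\delta/M$. These coefficients have modulus at most one, so $\log L\le Cd\log M$. Within a class,
$$
|a-\tilde a|+|b-\tilde b|\le3\delta\qquad\text{on }|z|=1. \tag{12}
$$

*Step 2: the eigenvalues of $y\in\mathcal G$.* Let $0<|z|\le M^{-5}$. After conjugation by $\operatorname{diag}(1,\sqrt z)$, each matrix $\sqrt{1+|y[m]|^2}\,S_m$ is within $3M^{-3/2}$ of $e_1e_1^{\mathrm T}$. Hence $|a(z)/a(0)-1|<1$, where $a(0)>0$. All eigenvalues therefore satisfy $|z_k|>M^{-5}$.

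At a point $z_0$ of the second net, $|\varphi_n|=|\chi_n|=1$, so $|a(z_0)|\ge H^{-13}$. For $|z-z_0|\le4r$, Schwarz's lemma gives $|a(z)-a(z_0)|\le8|a(z_0)|/H$. Therefore
$$
|a|\ge H^{-14}\quad\text{within distance }3r\text{ of the unit circle}. \tag{13}
$$
By condition 3 and Rouché's theorem, $a$ has as many zeros in the unit disc as $\sum_{|n-M/2|<d}a[n]z^n$. This gives $|K-M/2|\le d$.

Given $z_k$, take $z_0$ in the first net with $|z_0-z_k|\le r$. If $a$ had two zeros within $4r$ of $z_0$, Jensen's formula would give $1\le(4r/\rho)^2H^{24}=16H^{-4}$, which is false. So the eigenvalues are simple and at least $3r$ apart. This proves (b).

The function $h(z)=a(z)/(z-z_k)$ has no zeros in $|z-z_0|\le4r$. By the maximum principle, $|h|\le H^{24}|h(z_0)|$ there. Harnack's inequality for $\log(H^{24}|h(z_0)/h|)$, with constant $5/3$, gives
$$
|a'(z_k)|=|h(z_k)|\ge H^{-16}|h(z_0)|\ge|a(z_0)|.
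$$
With $D_k=\{|z-z_k|<r\}$, we conclude that for all $n$,
$$
\sup_{D_k}|\varphi_n|\;\sup_{D_k}|\chi_n|\le H^{24}|a'(z_k)|. \tag{14}
$$

*Step 3: comparison of two signals.* Let $y,\tilde y$ be as in (c). Fix $n$ and drop it from the notation. Put $\psi=(-\chi_2,\chi_1)^{\mathrm T}$, where the subscripts now denote components, and let $\Psi$ be the matrix with columns $\varphi,\psi$. Then
$$
\det\Psi=a,\qquad U\Psi=\begin{pmatrix}a&0\\b&z^{M-n}\end{pmatrix}.
$$
Consider the rational matrix function $G=\tilde\Psi\Psi^{-1}$. On the unit circle, $U$ and $\tilde U$ are unitary, and
$$
G=\tilde U^{-1}\begin{pmatrix}\tilde a/a&0\\(\tilde b-b)/a&1\end{pmatrix}U .
$$
By (12) and (13), $\|G\|\le1+3\delta H^{14}$ there.

We next show that the poles of $G$ nearly cancel. Let $\mathcal E$ be the closed unit disc with the discs $D_k$ removed, and let $\Gamma=\max_{\mathcal E}\|G\|$. At $z_k$ we have $\varphi=\beta\psi$ with $\beta=b_kz_k^{n-M}$. Hence
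$$
\operatorname*{Res}_{z_k}G=\frac{\big(\tilde\varphi(z_k)-\beta\tilde\psi(z_k)\big)\,\chi(z_k)}{a'(z_k)} .
$$

Let $m_1$ and $m_2$ be the suprema of $|\varphi|$ and $|\psi|$ on $D_k$. On the boundary of $D_k$ we have $\tilde\varphi=G\varphi$ and $\tilde\psi=G\psi$. So $|\tilde\varphi|\le\Gamma m_1$ and $|\tilde\psi|\le\Gamma m_2$ throughout $D_k$.

The vector $\tilde\varphi-\tilde\beta\tilde\psi$ vanishes at $\tilde z_k$. Also, $|\tilde z_k-z_k|\le4\delta$ and $|\tilde\beta/\beta-1|\le CM^6\delta$. Cauchy's estimate gives
$$
|\tilde\varphi(z_k)-\beta\tilde\psi(z_k)|\le C(\delta/r)\,\Gamma\,(m_1+|\beta|m_2).
$$
On the other hand, $|\chi(z_k)|\le\min(m_2,m_1/|\beta|)$. By (14), the residue has norm at most $C\delta H^{40}\Gamma$.

On $\mathcal E$, the principal parts at all the $z_k$ therefore add up to at most $CM\delta H^{56}\Gamma\le\Gamma/H$. Subtract them from $G$ and apply the maximum principle. We obtain $\Gamma\le1+3\delta H^{14}+2\Gamma/H$, so $\Gamma\le1+3/H$.

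Since $0\in\mathcal E$, this bounds $\|G(0)\|$. Exchanging $y$ and $\tilde y$ gives the same bound for $\|G(0)^{-1}\|$.

Finally, $\varphi(0)$ is a positive multiple of $(1,-y[n]^*)^{\mathrm T}$, and $\psi(0)$ is a positive multiple of $e_2$. Thus
$$
G(0)=\begin{pmatrix}\mu&0\\\nu y[n]^*-\mu\tilde y[n]^*&\nu\end{pmatrix},\qquad\mu,\nu>0 .
$$
The two norm bounds give $\mu,\nu=1+O(1/H)$. The first column then shows that the off-diagonal entry is $O(H^{-1/2})$. Hence $|y[n]-\tilde y[n]|\le CM^{-11}$, which proves (c). ∎

## V. Achievable Rates

Fix $\tau$ and $\sigma$, and let $M=\lfloor T/\tau\rfloor$. A link maps a launched pulse $q$ to a random vector $x$, and the receiver obtains (5). We call the link *admissible* if, for constants $C,N_0>0$ independent of $T$:

- $\mathbb E|x|^2\le C(T+\|q\|^2)$.
- $y$ is a possibly randomized function of $q+n$, where $n$ is white Gaussian noise of spectral density $N_0$.

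One example is the AWGN channel followed by an ideal low-pass filter of total width $1/\tau$ and a sampler, with $\sigma^2=N_0\tau$. Another is a fiber link that obeys the energy bound and has noisy amplifiers at both ends, followed by the same filter and sampler. Its loss, dispersion, nonlinearity and in-line noise can otherwise be arbitrary.

By the Cameron–Martin formula and Cauchy–Schwarz, every event $\mathcal A$ defined by $y$ satisfies
$$
\Pr(\mathcal A\mid s\text{ sent})\le e^{\|s-q\|^2/N_0}\,\Pr(\mathcal A\mid q\text{ sent})^{1/2}. \tag{15}
$$

A family of codes indexed by $T$ is *smooth* if its codewords are supported in $[0,T]$ and, for each $i\geq0$, their $i$th derivatives are uniformly bounded by $T^{o(1)}$.

**Theorem 4.** *On an admissible link, suppose that smooth codes of rate $\mathsf R>0$, decoded from $y$, have average error probability at most $\exp(-T^\gamma)$ for some $\gamma>0$ and all large $T$. Then there are codes of rate $\mathsf R-o(1)$ such that:*

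*(a) Every codeword is a multi-soliton $s$, with $\|s-q\|^2\le T^{o(1)}$ for an original codeword $q$.*

*(b) The decoder sees only a list that is $\delta$-close to $\mathcal D(y)$, with $\delta$ as in (10).*

*(c) The average error probability tends to zero, even if that list is chosen adversarially.*

*Proof.* Apply Theorem 1 to each codeword with $W=T^\varepsilon$, letting $\varepsilon\to0$ slowly. This gives (a). By (15) and Jensen's inequality, the original decoder still has error probability $o(1)$.

Divide the plane of each sample into square cells of side $M^{-3}$. Redrawing each sample uniformly within its cell changes the law of $y$ by $O(M^{-2})$ in total variation. So some decoder $\operatorname{dec}(y)$ that depends only on the cells has error probability $o(1)$.

Let $\mathcal G'$ consist of those $y\in\mathcal G$ whose samples are farther than $M^{-10}$ from the cell boundaries. The energy bound gives $\Pr(\max|x[m]|>M)=o(1)$. By Theorem 3(a), $\Pr(y\in\mathcal G')=1-o(1)$. Define
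$$
\mathcal L(y)=\{\operatorname{dec}(\tilde y):\ \tilde y\in\mathcal G',\ \mathcal D(\tilde y)\text{ is }2\delta\text{-close to }\mathcal D(y)\}.
$$
By Theorem 3(c), all such $\tilde y$ in one class lie in the same cells. Hence $|\mathcal L(y)|\le L$.

The new receiver forms the set of messages $\operatorname{dec}(\tilde y)$ with $\tilde y\in\mathcal G'$ and $\mathcal D(\tilde y)$ $\delta$-close to its observation. This set is contained in $\mathcal L(y)$. It contains the transmitted message whenever $y\in\mathcal G'$ and $\operatorname{dec}(y)$ is correct.

To resolve the list, retain a uniformly random subset containing a fraction $1/(LM)$ of the messages, rounded up. The probability that $\mathcal L(y)$ contains a retained wrong message is at most $2/M$. So, for some choice of subset, decoding to the unique retained candidate has error probability $o(1)$. The rate loss is at most $\log(LM)/T=o(1)$. ∎

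**Corollary.** *Consider the AWGN channel above, with any $P,N_0>0$ and $0<B\le1/\tau$. Every rate*
$$
\mathsf R<B\log\Big(1+\frac P{N_0B}\Big)
$$
*is achieved by multi-soliton codewords and a decoder as in Theorem 4(b). Each codeword has energy at most $PT$. Its energy outside $[0,T]$ and its energy outside the band $[-B/2,B/2]$ are both at most $T^{o(1)}$.*

*Proof.* Choose $B'<B$ and $P'<P$ close to $B$ and $P$. The discrete-time Gaussian channel with noise variance $N_0$ and symbol energy $P'/B'$ has codes over a fixed finite constellation with rate above $\mathsf R/B'$ and exponentially small error probability [22, Ch. 7].

Take a Schwartz pulse whose spectrum lies in the band and whose shifts by multiples of $1/B'$ are orthonormal. Modulate the shifts centered in $[\sqrt T,T-\sqrt T]$. With all samples available, matched filtering reproduces the discrete-time channel.

Now multiply by a smooth cutoff supported in $[0,T]$ and equal to one on $[1,T-1]$. Let the receiver replace the samples outside $1,\dots,M$ by pure noise. These two changes alter the mean of the sample sequence by $o(1)$ in norm. As in (15), the error probability stays exponentially small.

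The resulting codes are smooth, have energy at most $P'T$, and have out-of-band energy $o(1)$. Theorem 4 completes the proof. ∎

## VI. Conclusion

At a fixed noise level, the discrete spectrum of a long sampled pulse has about as many complex parameters as there are samples. At polynomial precision it carries almost all the information, while the continuous spectrum carries a vanishing amount per sample. Long smooth pulses are also close to multi-solitons. Eigenvalue communication therefore achieves the AWGN capacity, and it matches smooth codes with rapidly decaying error probability on admissible fiber links.

The results are asymptotic, and the constants depend on the noise level. The multi-solitons have high order. The decoder treats all eigenvalues jointly, including those created by noise, and we do not claim that it is efficient. We also do not determine the capacity of the nonlinear fiber.

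The receiver theorems concern the Ablowitz–Ladik transform at an arbitrary fixed sampling interval. Their extension to the unsampled system (1) and to the Fourier collocation method of [3] remains open.
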